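\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofs}[1][Proof]{\noindent{\bf #1.}\hspace*{1em}}{\hfill$\Box$\bigskip}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\wiw}{\textup{\textsc{VB-Y-PLP-WIW}}}
\newcommand{\wpw}{\textup{\textsc{VB-Y-PLP-WPW}}}

\begin{document}

\title{The Trade-Off between Budget and Objective\\ in Probabilistic Lobbying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In probabilistic lobbying with voter bribery, The Lobby pays voters in order
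to win referenda of large total weight. Binkele-Raible et al.\ observed that
this is a bicriteria problem and left its approximability open. We study it
together with an extension in which the weights belong to $q$ \emph{packages}
of issues, and a package counts only if all its issues pass. Let
\[
\varphi(a)=\max\Bigl\{0,\ \sup_{c\in\{1,2,\dots\}}\frac{c-(c^2+c+1)a}{c+1}\Bigr\}.
\]
For every fixed rational $a>0$, we give a polynomial-time algorithm that
exceeds the budget by a factor of $q^a$, up to polylogarithmic factors, and
gains a $q^{-\varphi(a)}$ fraction of the optimum. Unless 3-SAT has a
randomized algorithm of running time $2^{\Oh(N^{1-\delta})}$ for some
$\delta>0$, this curve with infinitely many linear pieces is optimal at every
point, already for packages of constant size. Under the same hypothesis, it is
optimal for the original problem with $n$ individually weighted issues
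whenever $a\ge 1/5$. In particular, the minimum budget for that problem can be
approximated within $\Oh(n^{1/3}\log^4 n)$ and, under the hypothesis, not
within $n^{1/3-\epsilon}$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Informal Description of the Trade-Off}

Binkele-Raible, Erd\'elyi, Fernau, Goldsmith, Mattei, and Rothe~\cite{BEFGMR}
model a legislature whose members vote on several issues. An outside actor,
The Lobby, can pay to raise the probabilities with which they vote its way.
Under \emph{voter bribery}, a payment to a voter is spread evenly over the
issues, so one payment can affect many referenda.

When all issues have to be won, the cheapest campaign can be approximated
within a logarithmic factor. The problem changes when issues carry weights and
The Lobby may choose which of them to pursue. There are now two quantities to
optimize, the money spent and the weight gained. The authors of~\cite{BEFGMR}
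ask whether the budget can still be approximated within a logarithmic factor,
and they propose the maximization of the weight for further study.

Both questions concern endpoints of one curve. Suppose that a computationally
bounded Lobby may spend more than an optimal one. What fraction of the optimal
gain can it secure?

We ask this for a slightly more general kind of agenda. A law may be worthless
unless its funding passes too, so we attach the weights to \emph{packages} of
issues. The two problems of~\cite{BEFGMR} are the extreme cases: one package
containing all issues, and one package for each issue. If the weights sum to
one, they can also be read as a distribution over agendas. The gain is then
the probability that the whole agenda passes.

\subsection{Organization of the Paper and Overview of Results}

Section~\ref{sec:models} defines the problems, and Section~\ref{sec:notions}
states our hypothesis on 3-SAT and the results we quote. For integers
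$c\ge1$, put
\[
\varphi_c(a)=\frac{c-(c^2+c+1)a}{c+1}=1-ca-\frac{1+a}{c+1},
\qquad
\varphi(a)=\max\Bigl\{0,\ \sup_{c\ge1}\varphi_c(a)\Bigr\}.
\]
The graph of $\varphi$ is a convex polygonal line with corners
\[
\bigl(\tfrac13,0\bigr),\quad \bigl(\tfrac15,\tfrac15\bigr),\quad
\bigl(\tfrac1{11},\tfrac5{11}\bigr),\quad
\bigl(\tfrac1{19},\tfrac{11}{19}\bigr),\quad\dots
\]
They accumulate at $(0,1)$, near which $\varphi(a)=1-2\sqrt a+\Oh(a)$.

Let $q$ be the number of packages. In Section~\ref{sec:approx} we show that
overspending by about $q^a$ suffices to gain a $q^{-\varphi(a)}$ fraction of
the optimum. This holds for both evaluation criteria of~\cite{BEFGMR} and for
arbitrary prices and weights.

In Section~\ref{sec:hard} we show that, under our hypothesis, no smaller
exponent than $\varphi(a)$ is possible. For single issues we prove the lower
bound $\varphi_1(a)$, which matches the algorithm when $a\ge1/5$. This gives a
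conditional negative answer to the question about logarithmic factors and
identifies $1/3$ as the correct exponent. For single issues and $a<1/5$ our
bounds do not meet. The hard instances have quasi-polynomially many voters in
terms of $q$. Table~\ref{tab:results} summarizes the results, and
Section~\ref{sec:conclusions} lists open problems.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c|c|}
\hline
Budget exponent $a$ & Achieved exponent & \multicolumn{2}{c|}{Lower bound (Thm.~\ref{thm:hard})}\\ \cline{3-4}
 & (Thm.~\ref{thm:alg}) & Packages & Single issues\\ \hline\hline
$a\ge\frac13$ & $0$ & trivial & trivial\\ \hline
$\frac15\le a\le\frac13$ & $(1-3a)/2$ & matching & matching\\ \hline
$\frac1{11}\le a\le\frac15$ & $(2-7a)/3$ & matching & $(1-3a)/2$\\ \hline
$\frac1{c^2+3c+1}\le a\le\frac1{c^2+c-1}$, $c\ge3$ & $\varphi_c(a)$ & matching & $(1-3a)/2$\\ \hline
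\end{tabular}
\caption{Exponent of the loss in the objective. The lower bounds assume the
hypothesis of Definition~\ref{def:rsh}.}
\label{tab:results}
\end{table}

\subsection{Related Work}

Christian et al.~\cite{CFRS} introduced lobbying in multiple referenda.
Logarithmic approximations for winning all issues appear in~\cite{EHRS}
and~\cite{BEFGMR}. Bredereck et al.~\cite{BCHKNSW} give a multivariate
analysis that includes a partial variant.

With deterministic voters and one price per voter, issue-weighted lobbying is
a \emph{partial set multi-cover} problem. For $n$ unweighted elements, the
best ratio in terms of $n$ that we know of is $\Oh(\sqrt n\log n)$, due to Ran
et al.~\cite{RZTD}. The known hardness comes from \textsc{Densest
$k$-Subgraph} and is of the form $n^{o(1)}$; see~\cite{RSTZ,SRZWTD}. Shi et
al.~\cite{SRZWTD} give a bicriteria algorithm for the case where a constant
fraction of the elements is to be covered. Both bounds of
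Corollary~\ref{cor:min} apply to partial set multi-cover. For the special case
\textsc{Minimum $k$-Union}, Chlamt\'a\v{c} et al.~\cite{CDM} achieve the
exponent $1/4+\epsilon$ and give a matching bound under an average-case
conjecture.

Our proofs use several known ideas.
\begin{itemize}
\item Guessing a member of an optimal solution and restricting attention to
its neighborhood is a basic step of the log-density method~\cite{BCCFV,CDM}.
The cube-root algorithm for \textsc{Red-Blue Set Cover}~\cite{CMV} combines it
with a local linear program. We define the neighborhoods by dual solutions
and iterate. Our rounding uses knapsack-cover inequalities~\cite{CFLP,KY}.
\item Dinur and Manurangsi~\cite{DM} obtain hardness factors polynomial in one
size parameter through a subexponential reduction and an agreement test. We
follow this outline and use an almost-transitivity argument in the manner of
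Raz and Safra~\cite{RS}.
\item Our test combines the lossless expanders of Guruswami, Umans, and
Vadhan~\cite{GUV}, in the linear form noted by Cheraghchi~\cite{Che}, with the
conversion of replicated secret shares into Shamir shares due to Cramer,
Damg{\aa}rd, and Ishai~\cite{CDI}.
\end{itemize}

\section{Models for Probabilistic Lobbying}\label{sec:models}

\subsection{Voter Bribery and Evaluation Criteria}

We recall the model of~\cite{BEFGMR}. There are $m$ voters and $n$ issues, and
The Lobby wants every issue to be accepted. Probabilities are multiples of
$1/(k+1)$, where $k$ is the \emph{discretization level}. For each voter $v$
and issue $j$, the input lists an initial acceptance probability and
nondecreasing positive integer prices for reaching each higher probability.
Thus $k$ is given in unary, while prices are binary.

A \emph{bribery} gives $n x_v$ dollars to each voter $v$, where
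$x_v\in\mathbb N$, and costs $n\sum_v x_v$. On issue $j$, the voter then moves
to the highest probability $p_{v,j}(x_v)$ whose price is at most $x_v$. Given
a rational threshold $t\in[0,1)$, issue $j$ is \emph{won}
\begin{itemize}
\item under \emph{strict majority} (SM) if $p_{v,j}(x_v)>t$ for more than half
of the voters;
\item under \emph{average majority} (AM) if $\frac1m\sum_v p_{v,j}(x_v)>t$.
\end{itemize}
The criteria coincide for $k=0$ and $t=1/2$.

\subsection{Issue Weighting and Package Weighting}

For $\textsc{Y}\in\{\textsc{SM},\textsc{AM}\}$ we consider the following
problem.

\begin{description}
\item[Name:] \textsc{VB-Y Probabilistic Lobbying Problem with Package Weighting}.
\item[Given:] Probabilities, prices, and a threshold as above; $q$ sets of
issues, called \emph{packages}, with positive integer weights; and a budget $B$.
\item[Task:] Find a bribery of cost at most $B$ that maximizes the
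\emph{gain}, the total weight of the packages all of whose issues are won
under \textsc{Y}.
\end{description}

We write \wpw{} for this problem and $\OPT(B)$ for the largest gain. The
problem \wiw{} of~\cite{BEFGMR} is the case in which the packages are the
$q=n$ single issues. In the minimization versions, an objective $O$ replaces
$B$, and we seek the cheapest bribery of gain at least $O$.

\begin{example}\label{ex:cover}
\upshape
Take $m_0$ voters who reject every issue with certainty. Each is
\emph{cheap} for some issues, where a ``yes'' has price $1$. All other prices
equal a large number $\Omega$. For an integer $1\le g\le m_0/2$, add
$m_0-2g+1$ voters who accept everything, and let $k=0$ and $t=1/2$. Every
issue then lacks exactly $g$ votes.

A bribery of cost less than $n\Omega$ amounts to choosing a set $X$ of the
$m_0$ voters, at $n$ dollars each. An issue is won exactly if $X$ contains at
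least $g$ voters who are cheap for it. All our hard instances have this form.
\end{example}

\section{Complexity-Theoretic Notions}\label{sec:notions}

We write $[r]=\{1,\dots,r\}$.

\begin{definition}
A pair $(a,b)$ of nonnegative reals is \emph{achievable} for a lobbying
problem if some randomized polynomial-time algorithm finds, with probability
at least $2/3$, a bribery of cost at most $\Gamma q^aB$ and gain at least
$\OPT(B)/(\Gamma q^b)$. Here $\Gamma$ is polylogarithmic in the input length.
\end{definition}

\begin{definition}\label{def:rsh}
The \emph{randomized satisfiability hypothesis} (RSH) states that for no
$\delta>0$ can a bounded-error randomized algorithm decide the satisfiability
of 3-CNF formulas with $N$ clauses in time $2^{\Oh(N^{1-\delta})}$.
\end{definition}

This asks for less than the randomized exponential time hypothesis. See
\cite{SH} for the deterministic counterpart and its use in hardness of
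approximation. We quote three results.

\begin{theorem}[Dinur~\cite{Din}]\label{thm:pcp}
There are a constant $\delta_0>0$ and a polynomial-time map from 3-CNF
formulas with $N$ clauses to 3-CNF formulas with at most
$N(\log N)^{\Oh(1)}$ variables and clauses with the following property.
Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every
assignment violates at least a $\delta_0$ fraction of the output clauses.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.3]{GUV}} with $h=2$]\label{thm:guv}
Let $P$ be an irreducible polynomial of degree $\Delta$ over the field $\F_K$.
For $y\in\F_K$ and a polynomial $f$ over $\F_K$ of degree less than $\Delta$,
let
\[
L_y(f)=\bigl((f^{2^i}\bmod P)(y)\bigr)_{0\le i<d}.
\]
Then every set $S$ of at most $2^d$ such polynomials satisfies
$\sum_y|L_y(S)|\ge(K-(\Delta-1)d)\,|S|$.
\end{theorem}

\begin{theorem}[Product theorem~\cite{CGFS}]\label{thm:shearer}
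Let $\mathcal P$ be a finite set of vectors, and let $I_1,\dots,I_h$ be sets
of coordinates that cover every coordinate at least $d$ times. If the
projection of $\mathcal P$ to $I_i$ has $N_i$ elements, then
$|\mathcal P|^d\le\prod_iN_i$.
\end{theorem}

\section{Approximability}\label{sec:approx}

\begin{theorem}\label{thm:alg}
Fix rationals $a>0$ and $b\ge\varphi(a)$. For both evaluation criteria, there
is a deterministic polynomial-time algorithm for \wpw{} that finds a bribery
of cost $\Oh\bigl(q^a\log^3(2q)\log(2n)\bigr)\cdot B$ and gain at least
$\OPT(B)/q^b$.
\end{theorem}

We first pass to a fractional covering problem. We then give a search
procedure that finds packages at a good price, and finally deal with the
weights.

\subsection{A Covering Formulation}

Under SM, let $u_{v,j}(x)$ be $1$ if $p_{v,j}(x)>t$ and $0$ otherwise. Under
AM, let $u_{v,j}(x)=(k+1)p_{v,j}(x)$. In both cases $u_{v,j}$ is nondecreasing
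and integral, and $j$ is won exactly if
$\sum_v\bigl(u_{v,j}(x_v)-u_{v,j}(0)\bigr)\ge D_j$ for a known integer
$0\le D_j\le m(k+1)$.

Create an \emph{item} $i=(v,l)$ for each voter $v$ and each $l=0,1,\dots$, up
to the first $l$ for which $2^l$ is at least the largest price. Its cost is
$\pi_i=2^l$, and it contributes
$A_{ij}=u_{v,j}(2^l)-u_{v,j}(\lfloor2^{l-1}\rfloor)$ to issue $j$. A set $X$
of items \emph{wins} $j$ if $\sum_{i\in X}A_{ij}\ge D_j$.

A payment $x_v\ge1$ is simulated by the items $(v,l)$ with
$l\le\lceil\log_2x_v\rceil$, which cost less than $4x_v$. Conversely, a set of
items is simulated by taking $x_v$ to be the largest cost of a chosen item of
$v$. After replacing $B$ by $4B/n$, it therefore suffices to prove the theorem
for sets of items. We may assume $B>0$. Let $M$ be the number of items. We
identify sets of items with their indicator vectors.

A vector $x\in\mathbb R^M_{\ge0}$ \emph{supports} an issue if it dominates a
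convex combination of sets that win the issue. It supports a package if it
supports every issue in the package.

These conditions have linear descriptions of polynomial size, with auxiliary
variables. For issue $j$, form the acyclic graph on the pairs $(i,d)$ with
$0\le i\le M$ and $0\le d\le D_j$. From $(i-1,d)$ there is a skipping arc to
$(i,d)$ and a taking arc to $(i,\min\{D_j,d+A_{ij}\})$. Then $x$ supports $j$
exactly if some unit flow from $(0,0)$ to $(M,D_j)$ sends at most $x_i$
through the taking arcs of layer $i$, for each $i$.

We delete all packages that no vector of cost at most $B$ supports. This does
not change $\OPT(B)$.

\begin{lemma}\label{lem:round}
Given a rational $x\ge0$, one can find in polynomial time a set of cost
$\Oh(\log(2n))\,\pi\cdot x$ that wins all issues supported by $x$.
\end{lemma}

\begin{proofs}
For $x=0$ take the empty set. Otherwise let $\Lambda=\lceil2\ln(4en)\rceil$,
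and put each item $i$ into $X$ independently with probability
$\min\{1,\Lambda x_i\}$. Let $X_0$ consist of the items with
$\Lambda x_i\ge1$.

Consider a supported issue $j$ that $X_0$ does not win. Put
$D'=D_j-\sum_{i\in X_0}A_{ij}$ and $g_i=\min\{1,A_{ij}/D'\}$. Every winning
set has $g$-weight at least $1$ outside $X_0$, so
$\sum_{i\notin X_0}g_ix_i\ge1$. The set $X$ wins $j$ if
$Z=\sum_{i\in X\setminus X_0}g_i\ge1$. Since $1-e^{-g}\ge g/2$ on $[0,1]$,
\[
\Pr[Z<1]\le e\cdot\E[e^{-Z}]\le e^{1-\Lambda/2}\le\frac1{4n}.
\]
Hence the number of supported issues lost, plus
$\pi(X)/(2\Lambda\,\pi\cdot x)$, has expectation at most $3/4$. Its
conditional expectations can be computed by dynamic programming on the graphs
above. Fixing the items one at a time gives a set for which this quantity is
less than $1$.
\end{proofs}

\subsection{Finding Packages at a Good Price}

For $\gamma>0$, say that $x$ \emph{$\gamma$-supports} a package if $x+x'$
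supports it for some $x'\ge0$ with $\pi\cdot x'\le\gamma$. Thus each package
receives a private allowance $\gamma$.

\begin{lemma}\label{lem:lp}
Given a nonempty set $J$ of packages and rationals $\lambda,\gamma>0$, one can
find in polynomial time one of the following:
\begin{enumerate}
\item a set of $s\ge1$ packages of $J$ and a vector of cost at most
$(1+\ln q)\lambda s$ that $\gamma$-supports each of them;
\item vectors $g^e\ge0$, for $e\in J$, such that $\sum_eg^e\le\pi$ and
$g^e(X)\ge\lambda$ for every set $X$ that $\gamma$-supports $e$.
\end{enumerate}
\end{lemma}

\begin{proofs}
Let $Q_e$ be the nonempty polytope of vectors in $[0,1]^M$ that
$\gamma$-support $e$. Solve
\[
\max\ \lambda\sum_{e\in J}y_e-\pi\cdot x
\quad\text{subject to}\quad
x\ge0,\quad x\ge u^e,\quad u^e\in y_eQ_e,\quad 0\le y_e\le1 .
\]
Multiplying the right-hand sides in the description of $Q_e$ by $y_e$ makes
this a linear program of polynomial size. Its optimum is nonnegative.

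Suppose that the optimal solution found has $y\ne0$, and sort the values as
$y_{(1)}\ge y_{(2)}\ge\cdots$. Some $s$ satisfies
$s\,y_{(s)}\ge\sum_ey_e/(1+\ln q)$. The vector $x/y_{(s)}$ $\gamma$-supports
the first $s$ packages. Since $\pi\cdot x\le\lambda\sum_ey_e$, we have the
first outcome.

If $y=0$, the optimum is $0$. Let $g^e\ge0$ be optimal dual multipliers of the
constraints $x\ge u^e$. Then
\[
\lambda\sum_ey_e-\pi\cdot x+\sum_eg^e\cdot(x-u^e)\le0
\]
whenever the remaining constraints hold. Varying $x$ gives $\sum_eg^e\le\pi$.
Taking $x=0$, $y_e=1$, and all other $y$'s zero gives $g^e\cdot u\ge\lambda$
for all $u\in Q_e$.
\end{proofs}

Put $\alpha=8\lceil q^a\rceil$ and $\beta=\lfloor q^b\rfloor$. The search
procedure is shown in Figure~\ref{fig:search}.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{
\textbf{Input:} A nonempty set $J_0$ of packages and an integer $\tau\ge1$.

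\smallskip
Let $\gamma=\alpha B/\tau$. Explore a tree with root $J_0$, down to depth
$\lfloor1/a\rfloor+1$. At a node $J$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:lp} with $\lambda=\alpha B/\max\{\tau,|J|\}$.
\item In the first outcome, keep a set $T$ of $\min\{s,\tau\}$ of the
packages. Add their allowance vectors to the vector found. Output the sum and
$T$, and stop.
\item In the second outcome, the children of $J$ are the nonempty sets
$\{e\in J\mid g^e_i\ge\theta\}$, for all items $i$ and all $\theta>0$.
\end{enumerate}}}
\caption{The search procedure of Lemma~\ref{lem:search}}
\label{fig:search}
\end{figure}

\begin{lemma}\label{lem:search}
The procedure runs in polynomial time. Any output consists of a set
$T\subseteq J_0$ with $1\le|T|\le\tau$ and a vector of cost at most
$(2+\ln q)\alpha B|T|/\tau$ that supports all of $T$. There is an output
whenever some set $X^*$ of cost at most $B$ wins at least $\kappa\ge1$
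packages of $J_0$ and $\tau=\lceil\kappa/\beta\rceil$.
\end{lemma}

\begin{proofs}
A node has at most $Mq$ children, and the depth is constant. The cost bound
follows from $s/|T|\le\max\{\tau,|J|\}/\tau$.

Suppose that every node has the second outcome. Consider a node $J$, let $Y$
be the set of its packages won by $X^*$, and assume $d=|Y|\ge1$. Summing
$g^e(X^*)\ge\lambda$ over $Y$ gives $d\lambda\le B$, that is,
\begin{equation}\label{eq:large}
\alpha d\le\max\{\tau,|J|\}.
\end{equation}
Moreover $\tau>\alpha$, for otherwise $\gamma\ge B$ and the empty set would
$\gamma$-support the members of $Y$.

We claim that some child $J'$, with $d'=|J'\cap Y|$, satisfies
\begin{equation}\label{eq:zoom}
d'>\frac{\alpha d}{2\tau}
\qquad\text{and}\qquad
\frac{d'}{|J'|}\ge\frac{\alpha d}{2\max\{\tau,|J|\}} .
\end{equation}
Let $h=\lfloor\alpha d/(2\tau)\rfloor$. For each item $i$, order $Y$ by
nonincreasing $g^e_i$, and obtain $Y_i$ from $Y$ by deleting the first $h$
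members. For $e\in Y$, put $X_e=\{i\in X^*\mid e\notin Y_i\}$. Then
$\sum_e\pi(X_e)\le hB\le\gamma d/2$. So at least $d/2$ members of $Y$ have
$\pi(X_e)\le\gamma$, and $X^*\setminus X_e$ $\gamma$-supports each such $e$.
Therefore
\[
\sum_{i\in X^*}\sum_{e\in Y_i}g^e_i\ge\frac{\lambda d}2 .
\]
Since $\pi(X^*)\le B$, some item $i$ satisfies
\[
\sum_{e\in Y_i}g^e_i\ \ge\ \frac{\lambda d}{2B}\,\pi_i\ \ge\
\frac{\lambda d}{2B}\sum_{e\in J}g^e_i ,
\]
and the first sum is positive. Write both sums as integrals over $\theta$ of
the sizes of level sets. It follows that some nonempty
$J'=\{e\in J\mid g_i^e\ge\theta\}$ has
$|J'\cap Y_i|\ge\frac{\lambda d}{2B}|J'|$. This gives the second inequality
of~\eqref{eq:zoom}. As $J'$ meets $Y_i$, it also contains the $h$ deleted
packages. Hence $d'\ge h+1$, which gives the first.

Following such children gives a path $J_0,J_1,\dots$, on which $X^*$ wins
$d_0,d_1,\dots$ packages. Put $\zeta=2\tau/\alpha>2$. Since $\tau>\alpha$, we
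have $\tau\le2\kappa/\beta$, and thus
\[
\zeta\le\frac{4\kappa}{\alpha\beta}\le\kappa\,q^{-a-b}.
\]
Let $c\ge1$ be the largest integer with $\zeta^c\le\kappa$. For $l<c$,
\eqref{eq:zoom} gives $d_l\ge\kappa\zeta^{-l}\ge\zeta$. Then
$\alpha d_l>\tau$, so \eqref{eq:large} forces $|J_l|>\tau$. By
\eqref{eq:zoom}, the density $d_l/|J_l|$ therefore grows by a factor of at
least $\alpha/2\ge4q^a$ in each of the first $c$ steps.

The density starts at $\kappa/q$ or more and never exceeds $1$. So there
cannot be $\lfloor1/a\rfloor+1$ such steps. Hence all $c$ steps lie within the
tree, and $q\ge\kappa q^{ac}$. On the other hand, $\kappa<\zeta^{c+1}$ gives
$\kappa^c>q^{(a+b)(c+1)}$. Together,
\[
q^c>q^{(c^2+c+1)a+(c+1)b},
\]
contrary to $b\ge\varphi_c(a)$.
\end{proofs}

\subsection{Arbitrary Weights}

\begin{proofs}[Proof of Theorem~\ref{thm:alg}]
It suffices to gain $O/\beta$ within the stated cost whenever the integer $O$
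is at most $\OPT(B)$. Success can be checked, so binary search then finds a
successful value $O\ge\OPT(B)$.

Let $X^*$ have cost at most $B$ and win the set $Y^*$ of packages, of weight
$w(Y^*)\ge O$. Sort the packages by nonincreasing weight. If $Y^*$ contains
all of them, one linear program supports them all at cost at most $B$.
Otherwise, we try all candidates for the first package $e_0\notin Y^*$. Let
$\omega$ be its weight. Two linear programs support $e_0$ and all its
predecessors at total cost at most $2B$. Let $S$ initially consist of these
packages.

While $w(S)<O/\beta$, put $\delta=O/\beta+\omega-w(S)$, so that
$\delta>\omega$. Since $e_0\in S\setminus Y^*$,
\[
q\omega\ \ge\ w(Y^*\setminus S)\ \ge\ O-(w(S)-\omega)\ \ge\ \beta\delta .
\]
Packages of weight at most $\omega/(2q)$ contribute at most $\beta\delta/2$.
The other packages outside $S$ fall into $L=\lceil\log_2(2q)\rceil$ classes
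with weights in intervals $(\nu,2\nu]$. So some class contains at least
$\kappa=\lceil\beta\delta/(4L\nu)\rceil$ members of $Y^*$.

Run the search procedure on each nonempty class, with its own $\kappa$ and
with $\tau=\lceil\kappa/\beta\rceil$. By Lemma~\ref{lem:search}, some run has
an output. Add its set $T$ to $S$ and its vector to the current vector. Since
$\tau\ge\delta/(4L\nu)$ and $w(T)\ge\nu|T|$, this round costs at most
\[
(2+\ln q)\,\alpha B\cdot\min\Bigl\{1,\ \frac{4L\,w(T)}{\delta}\Bigr\}.
\]
There are at most $q$ rounds. Each lowers $\delta$ by $w(T)$, and $\delta$
lies in $(\omega,q\omega]$ at the start of every round. Hence the ratios
$w(T)/\delta$ of all rounds but the last sum to at most $\ln q$. The final
vector costs $\Oh(\alpha\log^3(2q))B$ and supports $S$.
Lemma~\ref{lem:round} completes the proof.
\end{proofs}

\section{Inapproximability}\label{sec:hard}

\begin{theorem}\label{thm:hard}
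Assume RSH, and let $a,b\ge0$.
\begin{enumerate}
\item If $b<\varphi(a)$, then $(a,b)$ is not achievable for \wpw{}, even when
the package size is a constant depending on $a$ and $b$.
\item If $b<(1-3a)/2$, then $(a,b)$ is not achievable for \wiw{}.
\end{enumerate}
Both statements hold for SM and AM, with discretization level $0$, unit
weights, and $2^{(\log q)^{\Oh(1)}}$ voters.
\end{theorem}

\begin{corollary}\label{cor:min}
For both evaluation criteria, the minimum budget in \wiw{} can be approximated
within $\Oh(n^{1/3}\log^4(2n))$ in polynomial time. Under RSH, it cannot be
approximated within $\Oh(n^{1/3-\epsilon})$ in polynomial time for any
$\epsilon>0$.
\end{corollary}

The lower bounds follow from the next theorem. They are derived in
Section~\ref{sec:derive}.

\begin{theorem}\label{thm:gap}
Fix an integer $c\ge1$ and rationals $0<\eta\le1$ and $0<\epsilon<\eta/2$.
There are a constant $r$ and a randomized reduction, running in time
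$2^{\Oh(N^{1-1/(3r)})}$, from 3-CNF formulas with $N$ clauses to instances as
in Example~\ref{ex:cover}. The instance has $q=K^{c+1}H^c$ packages of unit
weight and size $r$, where $K\to\infty$ with $N$ and $H=K^{\eta+o(1)}$. It has
$2^{(\log K)^{\Oh(1)}}$ voters. With probability $1-o(1)$:
\begin{enumerate}
\item if the formula is satisfiable, then $\OPT(n\cdot rK)\ge K^{c+1}/2$;
\item if it is unsatisfiable, then $\OPT(n\cdot HK^{1-2\epsilon})\le KH$.
\end{enumerate}
For $c=1$, there is also such a reduction in which the packages are the single
issues.
\end{theorem}

The voters will be short linear sketches of an assignment. Sketches of one
satisfying assignment agree with each other. For an unsatisfiable formula,
almost all agreement among many voters is due to hash collisions. We design
the packages so that such agreement helps only if $c$ hash seeds are unlucky
at once.

\subsection{The Voters}

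Let $h=\lceil(4c+10)/\epsilon\rceil$ and $r=4h2^h$. All asymptotic statements
refer to $N\to\infty$. Apply Theorem~\ref{thm:pcp} and add unused variables,
so that the variables are indexed by $[\Delta]^r$, where
$N\le\Delta^r\le N(\log N)^{\Oh(1)}$. An assignment is now a tensor $F$ over
$\F_2$ with $r$ axes of length $\Delta$. Put
\[
s=\lceil\Delta^{1/4}\rceil,\qquad K=2^s,\qquad H=2^{\lfloor\eta s\rfloor},
\qquad z=4s\Delta^r,\qquad \ell=HK^{-\epsilon}.
\]
Note that $z=K^{o(1)}$ and $1\le\ell\le K^{1-\epsilon}$ for large $N$.

Apply Theorem~\ref{thm:guv} with $d=2s$ to polynomials with coefficients in
$\F_2$. Squaring is additive in characteristic two, so we obtain
$\F_2$-linear maps $L_y\colon\F_2^\Delta\to\F_2^{2s^2}$. We index them by
\emph{seeds} $y\in[K]$.

A \emph{view} is a pair $(p,y)\in[r]\times[K]$, and $p$ is its \emph{part}.
For each view, sample $u=\lceil(s+1)/\delta_0\rceil$ clauses independently and
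uniformly. An assignment \emph{passes} the view if it satisfies these clauses.
We may assume that they have exactly $3u$ literal positions.

Let $\sigma=2s^2+3u=\Oh(\sqrt\Delta)$, and define a linear map
$M_{p,y}\colon\F_2^\Delta\to\F_2^\sigma$ as follows. Its first $2s^2$
coordinates are those of $L_y$. If the $l$th literal position contains the
variable $(i_1,\dots,i_r)$, then coordinate $2s^2+l$ copies input coordinate
$i_p$. We apply $M_{p,y}$ to tensors along axis $p$. Maps on different axes
commute.

A \emph{voter} is a triple $(p,y,G)$, where $G$ is a tensor with axis $p$ of
length $\sigma$ and all other axes of length $\Delta$, subject to one
condition. For the $l$th literal position, read the value of its variable from
$G$ at $(i_1,\dots,i_r)$ with $i_p$ replaced by $2s^2+l$. The values read must
satisfy all $u$ clauses. Thus $(p,y,M_{p,y}F)$ is a voter exactly if $F$
passes $(p,y)$. A satisfying assignment yields $rK$ voters in this way, which
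we call \emph{honest}.

The number $m_0$ of voters satisfies $rK\le m_0\le2^{\Oh(\Delta^{r-1/2})}$.
The upper bound is both $2^{(\log K)^{\Oh(1)}}$ and
$2^{\Oh(N^{1-1/(3r)})}$. All constructions below take time polynomial in this
upper bound, including an exhaustive search for the irreducible polynomial.

Suppose the formula is unsatisfiable. A fixed assignment passes a view with
probability at most $(1-\delta_0)^u\le1/(2K)$. It passes $z$ or more views of
a given part with probability at most $\binom Kz(2K)^{-z}\le2^{-z}$. By a
union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:sound}
\text{no assignment passes more than $z$ views of any one part.}
\end{equation}

\subsection{Collisions Are Rare}

In this subsection, $S$ is a nonempty set of at most $K^2$ tensors of one
format, with $r$ axes of length at most $\Delta$. Maps are applied only to
axes of length $\Delta$.

\begin{lemma}\label{lem:lossless}
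For each such axis $p$, we have
$\sum_{y}\bigl(|S|-|M_{p,y}(S)|\bigr)\le z(|S|-1)$. In particular, two
distinct tensors have the same image for at most $z$ seeds.
\end{lemma}

\begin{proofs}
It suffices to treat $L_y$. Call $y$ \emph{bad} for a member of a set if
another member has the same image. Let $V\subseteq\F_2^\Delta$ be nonempty,
with $|V|\le K^2$. Each $y$ is bad for at most $2(|V|-|L_y(V)|)$ members of
$V$. By Theorem~\ref{thm:guv}, some member has at most $4s\Delta$ bad seeds.

Regard a tensor as a sequence of at most $\Delta^{r-1}$ vectors in
$\F_2^\Delta$. Choose such a member among the first components occurring in
$S$. Then choose one among the second components of the sequences with this
first component, and so on. This selects some $G\in S$. If another tensor
collides with $G$, then the seed is bad for the first component in which they
differ. So $G$ has at most $z$ bad seeds. Delete $G$ and use induction.
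\end{proofs}

For seeds $y_1,\dots,y_r$ and $I\subseteq[r]$, write
$M_I=\prod_{p\in I}M_{p,y_p}$. For an integer $d\ge0$, call $G$ and $G'$
\emph{$(I,d)$-equivalent} if
\[
M_{I\setminus U}\,G=M_{I\setminus U}\,G'\qquad
\text{for all $U\subseteq I$ with $|U|<d$.}
\]
Let $\loss_{I,d}(S)$ be $|S|$ minus the number of equivalence classes in $S$.
It is essential that the next bound is linear in $|S|$.

\begin{lemma}\label{lem:robust}
For independent uniform seeds,
$\E[\loss_{I,d}(S)]\le\binom{|I|}d(z/K)^d\,(|S|-1)$.
\end{lemma}

\begin{proofs}
For $d=0$ there is one class. For $d\ge1$ and $I=\emptyset$, equivalence is
equality. Otherwise pick $p\in I$, put $I'=I\setminus\{p\}$, and fix $y_p$. If
two tensors are $(I,d)$-equivalent, then they are $(I',d-1)$-equivalent, and
their images under $M_{p,y_p}$ are $(I',d)$-equivalent.

Partition $S$ into the fibers $C$ of $M_{p,y_p}$. Group the fibers by the
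$(I',d)$-class of their images, and keep one largest fiber in each group.
Members of different kept fibers are not $(I,d)$-equivalent. A kept fiber $C$
meets at least $|C|-\loss_{I',d-1}(C)$ classes.

Let $S_j$ be the set of images whose fiber has at least $j$ elements. The
number of tensors in discarded fibers equals $\sum_j\loss_{I',d}(S_j)$, summed
over the nonempty $S_j$. Therefore
\[
\loss_{I,d}(S)\le\sum_j\loss_{I',d}(S_j)+\sum_C\loss_{I',d-1}(C),
\]
where the last sum is over all fibers. The sets $S_j$ and $C$ do not depend on
the seeds in $I'$. They satisfy
\[
\sum_j(|S_j|-1)\le|S|-1,\qquad \sum_C(|C|-1)=|S|-|M_{p,y_p}(S)| .
\]
Apply the induction hypothesis to $I'$, and then average over $y_p$ using
Lemma~\ref{lem:lossless}. The resulting coefficient of $(z/K)^d(|S|-1)$ is
$\binom{|I'|}d+\binom{|I'|}{d-1}=\binom{|I|}d$.
\end{proofs}

\subsection{Agreement Is Rare}

Voters $(p,y,G)$ and $(p',y',G')$ with $p\ne p'$ are \emph{compatible} if
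$M_{p',y'}G=M_{p,y}G'$, and \emph{incompatible} otherwise. A \emph{clique} is
a set of pairwise compatible voters from distinct parts.

\begin{lemma}\label{lem:clique}
Assume \eqref{eq:sound}, and let $X$ contain at most $\ell$ voters of each
view. For any $j\ge2$ given parts, $X$ contains at most $K^8(3z\ell)^j$
cliques with one voter in each of these parts.
\end{lemma}

\begin{proofs}
We begin with two observations.

(i) \emph{The voters of a third part that are compatible with two incompatible
voters belong to at most $z$ views.} Let the two voters have maps $M,M'$ and
tensors $G,G'$. If a voter with map $M''$ and tensor $G''$ is compatible with
both, then
\[
M''(M'G)=MM'G''=M''(MG').
\]
Since $M'G\ne MG'$, Lemma~\ref{lem:lossless} leaves at most $z$ seeds for
$M''$.

(ii) \emph{Let $E$ and $E'$ be sets of voters in two parts $p\ne p'$, each
meeting more than $z$ views. Then some pair in $E\times E'$ is incompatible.}
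Suppose not. Choose one voter of $E'$ in each view it meets. Concatenate their
maps to a map $\widehat M$, and their tensors along axis $p'$ to a tensor
$\widehat G$. By Lemma~\ref{lem:lossless}, $\widehat M$ is injective. Let $R$
be a linear left inverse, and put $F=R\widehat G$, with $R$ applied along axis
$p'$. For $(p,y,G)\in E$,
\[
M_{p,y}F=RM_{p,y}\widehat G=R\widehat MG=G .
\]
So $F$ passes more than $z$ views of part $p$, contrary to~\eqref{eq:sound}.

Let $C_j$ be the largest number of cliques over all choices of $j$ parts. Each
part contains at most $K^2$ voters of $X$, so $C_2\le K^4$. For $j\ge3$, split
a clique into its first two voters and the rest $Q$. Let $E(Q)$ and $E'(Q)$ be
the voters of $X$ in the first and second part that are compatible with all
of $Q$.

At most $2z\ell C_{j-1}$ cliques have $|E(Q)|\le z\ell$ or
$|E'(Q)|\le z\ell$. For every other clique, (ii) gives an incompatible pair in
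$E(Q)\times E'(Q)$. By (i), there are at most $K^4(z\ell)^{j-2}$ such sets
$Q$, and each has at most $K^4$ extensions. Hence
$C_j\le2z\ell C_{j-1}+K^8(z\ell)^{j-2}$, and the lemma follows by induction.
\end{proofs}

In the next two subsections we use Example~\ref{ex:cover} with $\Omega=K^2$.
In the unsatisfiable case we assume~\eqref{eq:sound} and fix a set $X$ of at
most $HK^{1-2\epsilon}$ voters. There are only $2^{o(KH)}$ such sets. So it
suffices to show that
\begin{equation}\label{eq:goal}
\Pr[\text{$X$ wins more than $KH$ packages}]\le2^{-\Omega(KH)},
\end{equation}
where $\Omega(\cdot)$ has its usual asymptotic meaning. Call a view, and its
voters, \emph{heavy} if the view contains more than $\ell$ voters of $X$, and
\emph{light} otherwise. There are at most $K^{1-\epsilon}$ heavy views.

\subsection{Hardness for Package Weighting}

Fix distinct elements $\xi_1,\dots,\xi_r$ of the field $\F_H$. In this
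subsection $U$ ranges over the subsets of $[r]$ of size $c-1$. Put
$f_U(\xi)=\prod_{p\in U}(\xi-\xi_p)$. These polynomials span the space of
polynomials of degree less than $c$, because those with $U\subseteq[c]$ form a
Lagrange basis up to scaling.

The $q=K^{c+1}H^c$ packages are sampled independently. To sample one, choose
uniform seeds $y_1,\dots,y_r$. Also choose an independent uniform value
$\theta(U,w)\in\F_H$ for every $U$ and every tensor $w$ with axes of length
$\Delta$ in $U$ and of length $\sigma$ elsewhere.

For a voter $v=(p,y_p,G)$ in one of the $r$ sampled views, and for
$U\not\ni p$, define the \emph{opinion}
\[
w_U(v)=M_{[r]\setminus(U\cup\{p\})}\,G .
\]
The package consists of $r$ new issues, one for each part, and each lacks
$g=1$ vote. The cheap voters for issue $p$ are the voters $v$ of view
$(p,y_p)$ with
\begin{equation}\label{eq:cheap}
\sum_{U\not\ni p}f_U(\xi_p)\,\theta\bigl(U,w_U(v)\bigr)=0 .
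\end{equation}

Say that $v$ \emph{holds} a vector $w=(w_U)_U$ if $w_U(v)=w_U$ for all
$U\not\ni p$. Since $f_U(\xi_p)=0$ for $p\in U$, the left side
of~\eqref{eq:cheap} is then the value at $\xi_p$ of
\[
P_w=\sum_U\theta(U,w_U)f_U .
\]
For fixed $w$, this is a uniformly random polynomial of degree less than $c$.
Hence $\Pr[P_w=0]=H^{-c}$.

\bigskip
\begin{proofs}[Proof of Theorem~\ref{thm:gap} for packages]
Let $F$ be a satisfying assignment. The honest voters in the sampled views all
hold the vector $(M_{[r]\setminus U}F)_U$. They therefore win each package
with probability at least $H^{-c}$. By a Chernoff bound, they win at least
$K^{c+1}/2$ packages with probability $1-o(1)$.

We turn to~\eqref{eq:goal}. Consider one random package, and first exclude
three events.
\begin{enumerate}
\item At least $h$ sampled views are heavy. This has probability at most
$2^rK^{-\epsilon h}$.
\item Some $h$ light voters of $X$ in distinct sampled views
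satisfy~\eqref{eq:cheap}, and their equations in the variables $\theta$ are
linearly independent. This has probability at most
$2^r(\ell/H)^h=2^rK^{-\epsilon h}$.
\item The sampled views contain a clique of $h$ light voters of $X$. By
Lemma~\ref{lem:clique}, this has probability at most
$2^rK^8(3z\ell/K)^h\le K^{8-\epsilon h+o(1)}$.
\end{enumerate}
As $\epsilon h\ge4c+10$ and $q\le K^{2c+1}$, the total probability of these
events is at most $1/q$.

\medskip
\emph{The structure of a win.} Suppose that $X$ wins the package and none of
the three events occurs. Choose a cheap voter of $X$ in each light sampled
view. There are at least $3h2^h$ of them. Their equations form a matrix of
rank less than $h$, with columns indexed by the pairs $(U,w)$.

Choose fewer than $h$ columns that span the column space. Partition the rows
into at most $2^h$ cells, according to which of these columns are nonzero in
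the row. Some cell $Z$ has at least $3h$ rows. On $Z$, each chosen column is
either zero or of the form $p\mapsto f_U(\xi_p)$. Thus every column is given
on $Z$ by a polynomial in $\xi_p$ of degree less than $c$.

Fix $U$, and let $w_U$ be the opinion of some voter of $Z$ whose part is
outside $U$. The polynomial describing column $(U,w_U)$ is nonzero. So the
column is nonzero in more than $3h-c\ge c$ rows of $Z$, and in these rows it
equals $f_U(\xi_p)$. The polynomial is therefore $f_U$. Consequently
\emph{all} voters of $Z$ whose part is outside $U$ have opinion $w_U$.

It follows that the voters of $Z$ hold a common vector $w$. They are cheap, so
$P_w=0$. Take a maximal matching of incompatible pairs in $Z$. The unmatched
voters form a clique and hence number fewer than $h$. So the matching has at
least $h$ pairs.

\medskip
\emph{Counting the vectors $w$.} Fix $h$ disjoint pairs of parts. There are
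only constantly many ways to do so. Let $\mathcal P$ be the set of vectors $w$
such that, for each of the pairs, $w$ is held by two incompatible light voters
of $X$ in the two sampled views. This set depends on the seeds but not on
$\theta$. Let $N_i$ be the size of its projection to the coordinates $U$ that
avoid the $i$th pair $\{p,p'\}$. A holder in part $p$ determines this
projection, so $N_i\le\ell$.

Fix $y_p$ and $y_{p'}$. We may assume that both views are light and meet $X$,
since otherwise $N_i=0$. Put $I=[r]\setminus\{p,p'\}$ and
\begin{equation}\label{eq:pairset}
S=\{M_{p',y_{p'}}G\mid(p,y_p,G)\in X\}\cup\{M_{p,y_p}G'\mid(p',y_{p'},G')\in X\}.
\end{equation}
Two incompatible holders of $w$ give two distinct members of $S$. These are
$(I,c)$-equivalent, because the equalities for $|U|=c-1$ imply those for
smaller $U$. Different projections give different classes. Hence
$N_i\le\loss_{I,c}(S)$, and Lemma~\ref{lem:robust} yields
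\[
\E[N_i]\le2^r(z/K)^c\cdot2\ell=HK^{-c-\epsilon+o(1)} .
\]
Each $U$ avoids at least $h-c+1$ of the pairs. By Theorem~\ref{thm:shearer},
\[
|\mathcal P|\le\Bigl(\prod_iN_i\Bigr)^{1/(h-c+1)}
\le\ell^{(c-1)/(h-c+1)}\max_iN_i\le K^{\epsilon/2}\sum_iN_i .
\]
For given seeds, the probability that $P_w=0$ for some $w\in\mathcal P$ is at
most $H^{-c}|\mathcal P|$. The expected number of packages won by $X$ is
therefore at most
\[
1+q\cdot H^{-c}\cdot HK^{-c-\epsilon/2+o(1)}=o(KH).
\]
This number is binomially distributed, and a binomial variable of mean $\mu$
reaches $T$ with probability at most $(e\mu/T)^T$. This
proves~\eqref{eq:goal}.
\end{proofs}

\subsection{Hardness for Issue Weighting}

A single issue counts its cheap voters without regard to their views. Many
voters of one view could therefore replace a missing voter of another. For
$c=1$ we prevent this by hashing views and opinions together.

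A \emph{mark} is a pair $(\vec y,W)$, where $\vec y\in[K]^r$ and $W$ is a
tensor with $r$ axes of length $\sigma$. A voter $(p,y,G)$ \emph{covers} it if
$y_p=y$ and $M_{[r]\setminus\{p\}}G=W$. Each voter covers $K^{r-1}$ marks.

Create $n=K^2H$ issues, each lacking $g=r$ votes. Independently for each mark,
keep it with probability $K^{2-r}$ and, if it is kept, assign it to a
uniformly random issue. A voter is cheap for an issue if it covers a mark
assigned to that issue.

\bigskip
\begin{proofs}[Proof of Theorem~\ref{thm:gap} for single issues]
If $F$ is satisfying, each of the $K^r$ marks $(\vec y,M_{[r]}F)$ is covered
by $r$ honest voters. The number of these marks that are kept is binomial with
mean $K^2$. The expected number of pairs of them assigned to the same issue is
at most $K^4/n=o(K^2)$. So the honest voters win at least $K^2/2$ issues with
probability $1-o(1)$.

For~\eqref{eq:goal}, call a mark \emph{crowded} if at least $2h$ voters of $X$
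cover it. Every crowded mark is of one of four kinds.
\begin{enumerate}
\item Two covering voters belong to the same view. Apply
Lemma~\ref{lem:robust} with $d=1$ to the tensors of $X$ in each view, and sum
over the views. There are at most $rzK^{r-2}|X|$ such marks.
\item Two covering voters are incompatible. Apply the same lemma to the
sets~\eqref{eq:pairset}, which have at most $|X|\le K^2$ elements. Every view
lies in at most $rK$ pairs of views, so there are at most $r^2zK^{r-2}|X|$
such marks.
\item Some $h$ covering voters are heavy and lie in distinct parts. Choose one
of them, then the other $h-1$ heavy views, and then the remaining seeds. This
gives at most $|X|K^{(1-\epsilon)(h-1)}K^{r-h}\le K^{r-2}$ marks.
\item Some $h$ light covering voters form a clique. By
Lemma~\ref{lem:clique}, there are at most
$2^rK^8(3z\ell)^hK^{r-h}\le K^{r-2}$ such marks.
\end{enumerate}
For large $N$ there are thus at most $HK^{r-1-\epsilon}$ crowded marks. On
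average at most $HK^{1-\epsilon}$ of them are kept. The probability that
$KH/2$ or more are kept is at most $2^{-KH/2}$.

An issue won without a crowded mark must receive at least $r/(2h)\ge h$ marks
covered by $X$. There are at most $|X|K^{r-1}$ covered marks, and each goes to
a given issue with probability $K^{-r}/H$. The product of these two numbers is
at most $K^{-2\epsilon}$. Take a union bound over $KH/2$ issues and over $h$
marks for each, all distinct. The probability that $KH/2$ issues are won in
this way is at most $(nK^{-2\epsilon h})^{KH/2}\le2^{-KH/2}$. This
proves~\eqref{eq:goal}.
\end{proofs}

\subsection{From the Gap to the Curve}\label{sec:derive}

\begin{proofs}[Proof of Theorem~\ref{thm:hard}]
For the first statement, choose a rational $a'>a$ with $b<\varphi(a')$, and
let $c$ maximize $\varphi_c(a')$. For the second, choose $a'>a$ with
$b<\varphi_1(a')$, and let $c=1$.

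In both cases $a'\le1/(2c+1)$. For $c=1$, this follows from
$\varphi_1(a')>0$. For $c\ge2$, the inequality
$\varphi_c(a')\ge\varphi_{c-1}(a')$ says that $a'\le1/(c^2+c-1)$, which
suffices. Hence $\eta=(c+1)a'/(1-ca')$ lies in $(0,1]$. Apply
Theorem~\ref{thm:gap} with a rational $\epsilon$ such that
$0<2\epsilon<\min\{\eta,a'-a\}$. Then
\[
H=q^{a'+o(1)}\qquad\text{and}\qquad K^c/H=q^{\varphi_c(a')+o(1)} .
\]

Suppose that $(a,b)$ is achievable, and run the algorithm with $B=n\cdot rK$.
Factors polylogarithmic in the input length are $q^{o(1)}$. If the formula is
satisfiable, then with probability at least $2/3-o(1)$ we obtain a bribery of
cost at most
\[
n\cdot rKq^{a+o(1)}\le n\cdot HK^{1-2\epsilon}
\]
and of gain at least $K^{c+1}q^{-b-o(1)}>KH$. If the formula is unsatisfiable,
then with probability $1-o(1)$ no such bribery exists. This decides 3-SAT with
bounded error in time $2^{\Oh(N^{1-1/(3r)})}$, contrary to RSH.
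\end{proofs}

\begin{proofs}[Proof of Corollary~\ref{cor:min}]
For the algorithm, use Theorem~\ref{thm:alg} with $(a,b)=(1/3,0)$. Try the
budgets $0,1,2,4,\dots$ until the gain reaches $O$.

For the lower bound, use Theorem~\ref{thm:gap} for single issues, with $c=1$,
$\eta=1$, and a small $\epsilon'>0$ in place of $\epsilon$. Thus $H=K$ and
$n=K^3$. We need a slightly stronger bound than $KH$ in the unsatisfiable
case. The two probability estimates in the proof for single issues remain
valid with $KH/8$ in place of $KH/2$, so at most $K^2/4$ issues are won. With
$O=K^2/2$, the minimum budgets in the two cases then differ by a factor of at
least $K^{1-2\epsilon'}/r=n^{(1-2\epsilon')/3}/r$.
\end{proofs}

\section{Conclusions}\label{sec:conclusions}

Under RSH, we have determined the exponents with which budget can be traded
for objective in voter bribery with weighted packages. The integer $c$ that
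indexes the pieces of the curve appears on both sides of the proof. It is the
number of items that the algorithm guesses, and it is the number of unlucky
seeds needed to fool a package in the reduction.

For the issue-weighted problem of~\cite{BEFGMR}, the curve is determined for
$a\ge1/5$, which includes the minimum-budget problem. The main open question
is whether single issues are as hard as packages for $a<1/5$. It is also open
whether the lower bounds hold when the number of voters is polynomial in the
number of packages, and whether $\mathrm{P}\ne\mathrm{NP}$ can replace RSH.

{\small
\begin{thebibliography}{BCH{$^+$}14}

\bibitem[BCC{$^+$}10]{BCCFV}
A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan.
Detecting high log-densities: an $O(n^{1/4})$ approximation for densest
$k$-subgraph. In \emph{Proc.\ STOC}, 2010.

\bibitem[BCH{$^+$}14]{BCHKNSW}
R.~Bredereck, J.~Chen, S.~Hartung, S.~Kratsch, R.~Niedermeier, O.~Such\'y, and
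G.~Woeginger. A multivariate complexity analysis of lobbying in multiple
referenda. \emph{J. Artificial Intelligence Research}, 50:409--446, 2014.

\bibitem[BEF{$^+$}14]{BEFGMR}
D.~Binkele-Raible, G.~Erd\'elyi, H.~Fernau, J.~Goldsmith, N.~Mattei, and
J.~Rothe. The complexity of probabilistic lobbying. \emph{Discrete
Optimization}, 11:1--21, 2014. arXiv:0906.4431.

\bibitem[CDI05]{CDI}
R.~Cramer, I.~Damg{\aa}rd, and Y.~Ishai. Share conversion, pseudorandom
secret-sharing and applications to secure computation. In \emph{Proc.\ TCC},
2005.

\bibitem[CDM17]{CDM}
E.~Chlamt\'a\v{c}, M.~Dinitz, and Y.~Makarychev. Minimizing the union: tight
approximations for small set bipartite vertex expansion. In \emph{Proc.\
SODA}, 2017.

\bibitem[CFLP00]{CFLP}
R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips. Strengthening integrality
gaps for capacitated network design and covering problems. In \emph{Proc.\
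SODA}, 2000.

\bibitem[CFRS07]{CFRS}
R.~Christian, M.~Fellows, F.~Rosamond, and A.~Slinko. On complexity of
lobbying in multiple referenda. \emph{Review of Economic Design},
11(3):217--224, 2007.

\bibitem[CGFS86]{CGFS}
F.~Chung, R.~Graham, P.~Frankl, and J.~Shearer. Some intersection theorems for
ordered sets and graphs. \emph{J. Combinatorial Theory, Series A},
43(1):23--37, 1986.

\bibitem[Che10]{Che}
M.~Cheraghchi. \emph{Applications of Derandomization Theory in Coding}. PhD
thesis, EPFL, 2010.

\bibitem[CMV23]{CMV}
E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian. Approximating red-blue set
cover and minimum monotone satisfying assignment. arXiv:2302.00213, 2023.

\bibitem[Din07]{Din}
I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.

\bibitem[DM18]{DM}
I.~Dinur and P.~Manurangsi. ETH-hardness of approximating 2-CSPs and directed
Steiner network. arXiv:1805.03867, 2018.

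\bibitem[EHRS07]{EHRS}
G.~Erd\'elyi, L.~Hemaspaandra, J.~Rothe, and H.~Spakowski. On approximating
optimal weighted lobbying, and frequency of correctness versus average-case
polynomial time. arXiv:cs/0703097, 2007.

\bibitem[GUV09]{GUV}
V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness
extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.

\bibitem[KY05]{KY}
S.~Kolliopoulos and N.~Young. Approximation algorithms for covering/packing
integer programs. \emph{J. Computer and System Sciences}, 71(4):495--505, 2005.

\bibitem[MBD{$^+$}26]{SH}
MIT Hardness Group, J.~Brunner, E.~Demaine, F.~Frei, T.~Gomez, M.~Hecher,
J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem[RS97]{RS}
R.~Raz and S.~Safra. A sub-constant error-probability low-degree test, and a
sub-constant error-probability PCP characterization of NP. In \emph{Proc.\
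STOC}, 1997.

\bibitem[RSTZ20]{RSTZ}
Y.~Ran, Y.~Shi, C.~Tang, and Z.~Zhang. A primal-dual algorithm for the minimum
partial set multi-cover problem. \emph{J. Combinatorial Optimization}, 2020.

\bibitem[RZTD21]{RZTD}
Y.~Ran, Z.~Zhang, S.~Tang, and D.-Z.~Du. Breaking the $r_{\max}$ barrier:
enhanced approximation algorithms for partial set multicover problem.
\emph{INFORMS J. Computing}, 2021.

\bibitem[SRZ{$^+$}18]{SRZWTD}
Y.~Shi, Y.~Ran, Z.~Zhang, J.~Willson, G.~Tong, and D.-Z.~Du. Approximation
algorithm for the partial set multi-cover problem. arXiv:1811.08185, 2018.

\end{thebibliography}
}

\end{document}
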